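# A short proof of the minimax rate for image reconstruction in a multi-channel model

Claude

*Autonomous unpublished manuscript*

**Abstract**

An image with a smooth boundary is observed through $N$ channels of Gaussian white noise, each with its own unknown image and background intensities. Holdai and Korostelev found the minimax rate for estimating the boundary at a point. We give short, self-contained proofs of their upper bound, its adaptive version, and their lower bound. The upper bound follows by summing one Gaussian inequality over a lattice, and the lower bound from one identity for random signs. Both bounds hold for finite $N$, and the upper bound is obtained for the expected loss. We also make explicit a tacit condition in the definition of the estimator and show that it cannot be omitted.

*Key words and phrases:* boundary fragment, multi-channel observations, nuisance parameter, minimax rate.

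*AMS subject classification:* Primary 62G08, Secondary 62G20.

## 1 Introduction

This paper concerns the recovery of an edge in a noisy picture. The usual continuous model for the problem is

$$\dot Y(x_1,x_2)=f(x_1,x_2)+\varepsilon\,\dot W(x_1,x_2),\qquad (x_1,x_2)\in K=[0,1]^2, \tag{1.1}$$

where $\dot W$ is a white noise and the intensity $f$ jumps across an unknown curve. If the curve is the graph of a function of smoothness $\beta$, the minimax rate for estimating it is $\varepsilon^{2\beta/(\beta+1)}$. We refer to [8, 9] for the single-image theory and to [6] for recent developments.

Holdai and Korostelev [4] considered $N$ pictures of the same curve, each with unit noise and unknown intensities. They showed that the rate keeps its form, with an effective noise level $\varepsilon$ determined by $N$ and the jumps. Their model extends the multi-channel change-point model of Korostelev and Lepski [7]. Later work on high-dimensional change points includes [2, 3], but we know of no proof of the results of [4] other than the original one.

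In [4], the upper bound rests on an asymptotic representation of the likelihood with five remainder terms. The candidate boundaries are then divided into layers, the layers are counted, and the likelihood is compared from both sides with an auxiliary threshold. Here none of these steps is needed. We bound the probability that a given candidate beats one good candidate, and add up. The lower bound in [4] uses a Gaussian prior, which requires a truncation and three successive Gaussian integrations of a squared likelihood ratio. We use random signs instead. This prior needs no truncation, and the denominator of the likelihood ratio can be replaced by a constant in each channel.

The estimator, the conditioning on the outer strips of the picture, the use of Taylor polynomials and of equivalent norms on them, and the two test boundaries all come from [4]. Analysing a discrete maximum likelihood estimator by pairwise tests is classical; see Birgé [1, Section 4.4]. Priors made of random signs are standard in Ingster's theory of testing [5]. The use of $\cosh\ge1$ to bound the chi-square divergence of symmetric Gaussian mixtures appears in Zhang and Weinberger [11, Lemma 15], who build on Wu and Zhou [10]. None of the cited results is assumed below.

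## 2 Multi-channel model

The image is the set $G=\{(x_1,x_2)\in K: x_2<\tau(x_1)\}$, where $\tau$ is the unknown boundary function. In channel $j$ the intensity equals $\theta'_j$ on $G$ and $\theta''_j$ elsewhere. Collect these numbers into $\theta=(\theta',\theta'')\in\mathbb R^{2N}$. For every Borel set $A\subset K$ we observe the vector

$$Y(A)=\theta'\,|A\cap G|+\theta''\,|A\setminus G|+W(A)\in\mathbb R^N. \tag{2.1}$$

Here $|A|$ is the area of $A$, and the coordinates of $W$ are independent standard white noises. Thus $W(A)\sim\mathcal N(0,|A|I_N)$, and the values of $W$ on disjoint sets are independent. Probability and expectation under (2.1) are written $\mathbb P_{\theta,\tau}$ and $\mathbb E_{\theta,\tau}$.

**Definition 2.1.** *Let $\beta\ge1$ be an integer, $L>0$ and $0<t_0<1/2$. The class $\Sigma=\Sigma(\beta,L,t_0)$ consists of the functions $\tau:[0,1]\to[t_0,1-t_0]$ for which $\tau^{(\beta-1)}$ is Lipschitz with constant $L$.*

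The Taylor polynomial of degree $\beta-1$ of $\tau\in\Sigma$, taken at any point, is bounded by $1+L$ on $[0,1]$. Since all norms on such polynomials are equivalent, we can fix constants $L_i$ with $|\tau^{(i)}|\le L_i$ for all $\tau\in\Sigma$ and $1\le i<\beta$. Put $L_\beta=L$, so that $\tau$ is always Lipschitz with constant $L_1$.

We estimate $\tau(a)$ at a fixed point $a\in(0,1)$. The letters $c$ and $C$ denote positive constants that depend only on $\beta,t_0,a$ and the $L_i$, and may change from line to line. Put

$$\Delta\theta=\theta'-\theta'',\qquad D=\|\Delta\theta\|^2,\qquad \varepsilon=\varepsilon(\theta)=\sqrt N/D .$$

The regime studied in [4] is

$$\varepsilon\to0,\qquad D/N\to0\qquad\text{as } N\to\infty. \tag{2.2}$$

Two kinds of parameter sets appear there. The first is

$$\Theta(\varepsilon_N)=\{\theta:\ \varepsilon_N/2\le\varepsilon(\theta)\le2\varepsilon_N\},$$

where $\varepsilon_N$ is a given sequence with $\varepsilon_N\to0$ and $\sqrt N\varepsilon_N\to\infty$. The second, written $\Theta_0$, is any sequence of sets on which (2.2) holds uniformly. In both cases $0<D\le N$ for all large $N$.

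Section 3 shows that the rate $\varepsilon^{2\beta/(\beta+1)}$ is attained, and Section 4 that no estimator does better. Theorems 3.1, 3.2 and 4.1 correspond to the theorems with the same numbers in [4]. The two lemmas and Remark 3.1 are proved in the Appendix.

## 3 Estimation at a point

**Known intensities.** If $\theta$ is known, the log-likelihood ratio of a candidate image $A$ against the empty image is

$$\big\langle\Delta\theta,\ Y(A)-|A|(\theta'+\theta'')/2\big\rangle .$$

The estimator of [4] replaces $\Delta\theta$ and $(\theta'+\theta'')/2$ in this expression by independent unbiased estimates.

**Unknown intensities.** Let $\bar Y_i=Y(\mathcal T_i)/|\mathcal T_i|$, where $\mathcal T_0,\dots,\mathcal T_4$ are the horizontal strips of $K$ in which $x_2$ ranges, respectively, over

$$[\tfrac{t_0}2,t_0],\quad[0,\tfrac{t_0}8],\quad[\tfrac{t_0}8,\tfrac{t_0}4],\quad[1-\tfrac{t_0}4,1-\tfrac{t_0}8],\quad[1-\tfrac{t_0}8,1].$$

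These five Gaussian vectors are independent. The first three have mean $\theta'$, and the last two have mean $\theta''$. The $\sigma$-algebra $\mathcal F_0$ that they generate is independent of the noise in $[0,1]\times[t_0,1-t_0]$. Define

$$U=\bar Y_1-\bar Y_3,\qquad M=(\bar Y_2+\bar Y_4)/2,\qquad Z(A)=\langle U,\ Y(A)-|A|M\rangle .$$

By (2.1),

$$Z(A)=\tfrac12\,b'\,|A\cap G|-\tfrac12\,b''\,|A\setminus G|+\langle U,W(A)\rangle, \tag{3.1}$$

where $b'=2\langle U,\theta'-M\rangle$ and $b''=2\langle U,M-\theta''\rangle$. For adaptation we also need the statistic $Q=4Z(\mathcal T_0)/t_0=2\langle U,\bar Y_0-M\rangle$.

**Lemma 3.1.** *Let $0<D\le N$ and $\kappa=2+16/t_0$. The $\mathcal F_0$-measurable event*

$$\mathcal E=\big\{\,b',b'',Q\in[D/2,\,3D/2],\ \ \|U\|^2\le\kappa N\,\big\}$$

*has probability at least $1-C\varepsilon^2$.*

**The maximum likelihood estimator.** Take a bandwidth $0<\delta\le\min(a,1-a)$, and put $J=[a-\delta,a+\delta]$ and $S=J\times[t_0,1-t_0]$. For $m=(m_0,\dots,m_{\beta-1})\in\mathbb Z^\beta$ let

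$$p_m(x_1)=\delta^\beta\sum_{i=0}^{\beta-1}\frac{m_i}{i!}\Big(\frac{x_1-a}{\delta}\Big)^i,\qquad A_m=\{(x_1,x_2)\in S:\ x_2<p_m(x_1)\}.$$

The finite set $\mathcal M$ of candidates consists of those $m$ for which

$$0\le p_m(a)\le1,\qquad |p_m^{(i)}(a)|\le L_i\quad(1\le i<\beta), \tag{3.2}$$

$$t_0\le p_m\le1-t_0\quad\text{on }J. \tag{3.3}$$

Let $m^*$ maximize $Z(A_m)$ over $\mathcal M$, and put $\tau_N^*(a)=p_{m^*}(a)$. If $\mathcal M$ is empty, put $\tau_N^*(a)=1/2$.

**Remark 3.1.** This is the estimator (3.9) of [4], with condition (3.3) written out. That condition is not listed in [4], but Lemma 3.3 there uses it by treating the whole region between two graphs as part of $S$. If (3.3) is omitted, the situation is as follows.

(i) For every $\eta>0$, Theorems 3.1 and 3.2 still hold for all $\tau\in\Sigma$ with $t_0+\eta\le\tau(a)\le1-t_0-\eta$, with constants that also depend on $\eta$.

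(ii) On the whole class $\Sigma$, conclusion (3.5) below is false in general, however ties are broken.

**Lemma 3.2.** *There is a constant $\delta_0>0$ such that, for all $\delta\le\delta_0$ and $\tau\in\Sigma$, some $n\in\mathcal M$ satisfies $|p_n-\tau|\le C\delta^\beta$ on $J$.*

We allow a random bandwidth, so that one proof also covers the adaptive estimator.

**Theorem 3.1.** *Let $0<D\le N$ and $\tau\in\Sigma$. Let $\delta$ be $\mathcal F_0$-measurable, and put $\mathcal B=\{\varepsilon^2/4\le\delta^{\beta+1}\le4\varepsilon^2\}$. Then*

$$\mathbb E_{\theta,\tau}|\tau_N^*(a)-\tau(a)|\le C\varepsilon^{2\beta/(\beta+1)}+\mathbb P_{\theta,\tau}(\mathcal B^c). \tag{3.4}$$

*In particular, for $\delta=\varepsilon_N^{2/(\beta+1)}$,*

$$\lim_{x\to\infty}\ \limsup_{N\to\infty}\ \sup_{\tau\in\Sigma}\ \sup_{\theta\in\Theta(\varepsilon_N)}\mathbb P_{\theta,\tau}\Big(\big(\|\Delta\theta\|^4/N\big)^{\beta/(\beta+1)}|\tau_N^*(a)-\tau(a)|\ge x\Big)=0. \tag{3.5}$$

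*Proof.* The error never exceeds 1, so (3.4) is trivial when $\varepsilon$ is bounded away from zero. We may therefore assume that $\varepsilon\le1$ and that $\delta\le\delta_0$ on $\mathcal B$. Condition on $\mathcal F_0$ and suppose that $\mathcal E\cap\mathcal B$ occurs. Then $U,b',b''$ and $\delta$ are fixed, and $W$ is still a white noise on $S$.

Take $n$ from Lemma 3.2. The part of $S$ that this candidate misclassifies, $R=A_n\triangle(G\cap S)$, has area $|R|\le C\delta^{\beta+1}\le C\varepsilon^2$. For $m\in\mathcal M$ put

$$X=Z(A_m)-Z(A_n),\qquad r=|A_m\triangle A_n|.$$

By (3.1), $X$ is conditionally Gaussian with variance $\|U\|^2r\le\kappa Nr$. Its mean is the integral over $A_m\triangle A_n$ of

$$\tfrac12(\mathbf 1_{A_m}-\mathbf 1_{A_n})(b'\mathbf 1_G-b''\mathbf 1_{K\setminus G}).$$

Outside $R$, a point of $A_n\setminus A_m$ lies in $G$ and a point of $A_m\setminus A_n$ does not, so the integrand is at most $-D/4$. On $R$ it is at most $3D/4$. Hence the mean is at most $D|R|-Dr/4$.

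The event $m^*=m$ forces $X\ge0$. With $\lambda=D/(4\kappa N)$ we obtain

$$\begin{aligned}\mathbb P_{\theta,\tau}(m^*=m\mid\mathcal F_0)&\le\mathbb E_{\theta,\tau}(e^{\lambda X}\mid\mathcal F_0)\\&\le\exp\Big(\lambda D|R|-\frac{\lambda Dr}4+\frac{\lambda^2\kappa Nr}2\Big)=\exp\Big(\frac{8|R|-r}{32\kappa\varepsilon^2}\Big).\end{aligned} \tag{3.6}$$

By (3.3) and the equivalence of norms on $\mathbb R^\beta$,

$$r=\int_J|p_m-p_n|=\delta^{\beta+1}\int_{-1}^1\Big|\sum_{i=0}^{\beta-1}\frac{m_i-n_i}{i!}\,t^i\Big|\,dt\ \ge\ c\,\varepsilon^2\|m-n\|_1. \tag{3.7}$$

So the probability in (3.6) is at most $Ce^{-c\|m-n\|_1}$. Summing over $m$ gives

$$\mathbb E_{\theta,\tau}\big(|m_0^*-n_0|\ \big|\ \mathcal F_0\big)\le C\sum_{q\in\mathbb Z^\beta}|q_0|\,e^{-c\|q\|_1}\le C.$$

Since $|\tau_N^*(a)-\tau(a)|\le\delta^\beta(|m_0^*-n_0|+C)$, the event $\mathcal E\cap\mathcal B$ contributes at most $C\varepsilon^{2\beta/(\beta+1)}$ to the risk. By Lemma 3.1, its complement contributes at most $C\varepsilon^2+\mathbb P_{\theta,\tau}(\mathcal B^c)$. As $\varepsilon\le1$, this proves (3.4).

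If $\delta^{\beta+1}=\varepsilon_N^2$ and $\theta\in\Theta(\varepsilon_N)$, the event $\mathcal B$ is certain. By Markov's inequality, the probability in (3.5) is then at most $C/x$ for all large $N$. $\square$

**Adaptation.** When the order of $D$ is unknown, [4] proposes the bandwidth

$$\delta^*=\min\big\{(N/Q^2)^{1/(\beta+1)},\ a,\ 1-a\big\}.$$

**Theorem 3.2.** *Let $\delta=\delta^*$. For all $\tau\in\Sigma$ and all $\theta$ with $0<D\le N$,*

$$\mathbb E_{\theta,\tau}|\tau_N^*(a)-\tau(a)|\le C\varepsilon^{2\beta/(\beta+1)}.$$

*In particular, (3.5) holds with $\Theta_0$ in place of $\Theta(\varepsilon_N)$.*

*Proof.* Again we may assume that $\varepsilon$ is small. On $\mathcal E$ we have $4\varepsilon^2/9\le N/Q^2\le4\varepsilon^2$, so the minimum defining $\delta^*$ is attained by its first term, and $\mathcal B$ occurs. Thus $\mathbb P_{\theta,\tau}(\mathcal B^c)\le C\varepsilon^2$. Now apply (3.4) and Markov's inequality. $\square$

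## 4 Lower bound

The rate cannot be improved even if $D$ is known exactly.

**Theorem 4.1.** *Let $\sqrt N\le D\le N$ and $\varepsilon=\sqrt N/D$. Every estimator $\hat\tau_N(a)$ satisfies*

$$\sup_{\tau\in\Sigma}\ \sup_{\|\Delta\theta\|^2=D}\mathbb P_{\theta,\tau}\big(|\hat\tau_N(a)-\tau(a)|\ge c\,\varepsilon^{2\beta/(\beta+1)}\big)\ge\frac14. \tag{4.1}$$

*In particular, for every sequence $\varepsilon_N\to0$ with $\sqrt N\varepsilon_N\to\infty$,*

$$\liminf_{N\to\infty}\ \inf_{\hat\tau_N}\ \sup_{\tau\in\Sigma,\ \theta\in\Theta(\varepsilon_N)}\varepsilon_N^{-2\beta/(\beta+1)}\,\mathbb E_{\theta,\tau}|\hat\tau_N(a)-\tau(a)|\ge\frac c4. \tag{4.2}$$

*Proof.* Fix a smooth function $\varphi$ on $\mathbb R$ that vanishes outside $[-1,1]$ and satisfies $\varphi(0)>0$, $0\le\varphi\le\min(1/8,\,1/2-t_0)$ and $|\varphi^{(\beta)}|\le L$. With $\delta=\varepsilon^{2/(\beta+1)}\le1$, the functions

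$$\tau_0(x_1)=\frac12,\qquad\tau_1(x_1)=\frac12+\delta^\beta\varphi\Big(\frac{x_1-a}\delta\Big)$$

belong to $\Sigma$. Their images satisfy $G_0\subset G_1$ and $|G_1|-|G_0|\le\varepsilon^2/4$.

Put $s=\sqrt{D/N}\le1$. Let $\theta''=0$, and let the $\theta_j'$ be independent and equal to $\pm s$ with probability $1/2$ each. Then $\|\Delta\theta\|^2=D$ for every choice of signs. Let $P_i$ be the average of $\mathbb P_{\theta,\tau_i}$ over the signs. Under $P_i$ the channels are independent, and the density of channel $j$ with respect to pure noise is the average of $\exp(\pm sY_j(G_i)-s^2|G_i|/2)$, namely

$$\Lambda_i=e^{-s^2|G_i|/2}\cosh\big(sY_j(G_i)\big)\ \ge\ e^{-1/2}.$$

Write $\mathbf E$ for expectation under pure noise. The Gaussian moment generating function gives

$$\mathbf E\,\Lambda_i\Lambda_k=\cosh\big(s^2|G_i\cap G_k|\big),\qquad i,k\in\{0,1\}.$$

Since $G_0\subset G_1$, it follows that

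$$\mathbf E\frac{\Lambda_1^2}{\Lambda_0}-1=\mathbf E\frac{(\Lambda_1-\Lambda_0)^2}{\Lambda_0}\le\sqrt e\,\big[\cosh(s^2|G_1|)-\cosh(s^2|G_0|)\big]\le\sqrt e\,\sinh(s^2)\,\frac{s^2\varepsilon^2}4\le\frac1{2N}.$$

The last step uses $\sinh(s^2)\le s^2\sinh1$, $\sqrt e\sinh1<2$ and $s^4\varepsilon^2=1/N$. Multiplying over the channels, we get

$$\int\Big(\frac{dP_1}{dP_0}\Big)^2dP_0\le\Big(1+\frac1{2N}\Big)^N<2.$$

By the Cauchy–Schwarz inequality, $P_1(\mathcal A)^2\le2P_0(\mathcal A)$ for every event $\mathcal A$. So either $P_0(\mathcal A)\ge1/4$, or $P_1(\mathcal A^c)\ge1-1/\sqrt2>1/4$.

Take $c=\varphi(0)/2$ and $\mathcal A=\{|\hat\tau_N(a)-\tau_0(a)|\ge c\,\delta^\beta\}$. On $\mathcal A^c$ we have $|\hat\tau_N(a)-\tau_1(a)|\ge c\,\delta^\beta$. An average over the signs is at most the maximum over them, so (4.1) follows in both cases. The choice $D=\sqrt N/\varepsilon_N$ gives (4.2). $\square$

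## 5 Appendix

*Proof of Lemma 3.1.* We have $U\sim\mathcal N(\Delta\theta,v_1I_N)$ with $v_1=16/t_0$. Each of $b',b'',Q$ has the form $\langle U,V\rangle$, where $V\sim\mathcal N(\Delta\theta,v_2I_N)$ is independent of $U$ and $v_2\le24/t_0$. Such an inner product has mean $D$ and variance $(v_1+v_2)D+v_1v_2N\le CN$. The variable $\|U\|^2$ has mean $D+v_1N\le(\kappa-1)N$ and variance $4v_1D+2v_1^2N\le CN$. By Chebyshev's inequality and $D\le N$,

$$\mathbb P_{\theta,\tau}(\mathcal E^c)\le CN/D^2+CN/N^2\le C\varepsilon^2.\qquad\square$$

*Proof of Lemma 3.2.* Let $n_i$ be the number $\delta^{i-\beta}\tau^{(i)}(a)$ rounded towards zero. Then $|p_n^{(i)}(a)|\le L_i$ for $1\le i<\beta$. Taylor's formula gives $|p_n-\tau|\le k\delta^\beta$ on $J$, where $k=\lceil L+e\rceil$. If $\tau(a)\le1/2$, increase $n_0$ by $k$. Then on $J$, for small $\delta$,

$$t_0\le\tau\le p_n\le\tau+2k\delta^\beta\le\tfrac12+L_1\delta+2k\delta^\beta\le1-t_0.$$

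If $\tau(a)>1/2$, decrease $n_0$ by $k$ and argue symmetrically. $\square$

The proofs of the three theorems are now complete. What follows concerns only the estimator defined without condition (3.3).

*Proof of Remark 3.1.* (i) Condition (3.3) was used only for the first equality in (3.7). Under the assumption on $\tau(a)$, and for small $\delta$, the values of $p_n$ on $J$ lie in $[t_0+\eta/2,\,1-t_0-\eta/2]$. By (3.2), $|p_m-p_n|\le C$ on $J$. Therefore

$$r\ge\int_J\min\big(|p_m-p_n|,\eta/2\big)\ge c\,\eta\int_J|p_m-p_n|,$$

and the rest of the proof is unchanged.

(ii) Let $\beta=2$, $\tau\equiv t_0$ and $\delta^3=\varepsilon^2=\varepsilon_N^2$, where $\varepsilon_N$ tends to zero slowly and is chosen so that $t_0/\delta^2$ is an integer. The candidates are lines $t_0+\delta^2(u+vt)$, with $t=(x_1-a)/\delta$ and $u,v\in\mathbb Z$. Every fixed pair $(u,v)$ satisfies (3.2) for large $N$. The normalized error in (3.5) is the value of $|u|$ at the maximizer.

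Let $A$ be the part of $S$ under the line. Put $\alpha=|A|/\varepsilon^2$ and $\xi(u,v)=Z(A)/(D\varepsilon^2)$. For bounded $u$ and large $N$, the line stays below $1-t_0$, so $\alpha=\int_{-1}^1(u+vt)_+\,dt$. By (3.1), conditionally on $\mathcal F_0$,

$$\xi(u,v)\sim\mathcal N\Big(-\frac{b''}{2D}\,\alpha,\ \frac{\|U\|^2}N\,\alpha\Big).$$

Fix $x>0$. If $|u|\le x$, then $\alpha\ge|v|/2-x$. On $\mathcal E$, the conditional expectation of $e^{\xi(u,v)/(4\kappa)}$ is at most $e^{-\alpha/(32\kappa)}$, and the sum of these bounds over $|u|\le x$ and $v$ is bounded uniformly in $N$. So the maximum of $\xi$ over the candidates with $|u|\le x$ is bounded above in probability.

Now take $(u,v)=(l-l^2,\,l^2)$ for a positive integer $l$. In the rescaled coordinates, $A$ is a triangle of base $1/l$ and height $l$, so $\alpha=1/2$. Two such triangles with $l<l'$ overlap in an area of at most $l/l'$. The moments computed in the proof of Lemma 3.1 show that $b''/D\to1$ and $\|U\|^2/N\to16/t_0$ in probability. Hence, for fixed $l_1<\dots<l_k$, the corresponding values of $\xi$ converge in law to jointly Gaussian $\mathcal N(-1/4,\,8/t_0)$ variables, with correlations between $0$ and $2l_i/l_j$ for $i<j$.

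We may take $k$ arbitrarily large and then make these correlations arbitrarily small. So the maximum of $\xi$ over all candidates tends to infinity in probability. Consequently, for every $x$, with probability tending to one all maximizers have $|u|>x$, and (3.5) fails. $\square$

## References

[1] L. Birgé, The Brouwer Lecture 2005: Statistical estimation with model selection, arXiv:math/0605187, 2006.

[2] F. Enikeeva, Z. Harchaoui, High-dimensional change-point detection under sparse alternatives, The Annals of Statistics, Vol. 47, No. 4, 2051–2079, 2019.

[3] A. Fischer, D. Picard, On change-point estimation under Sobolev sparsity, Electronic Journal of Statistics, Vol. 14, 1648–1689, 2020.

[4] V. Holdai, A. Korostelev, Image reconstruction in multi-channel model under Gaussian noise, Research Report 2007 #10, Department of Mathematics, Wayne State University, 2007.

[5] Yu. I. Ingster, I. A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, 2003.

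[6] K. Kim, I. Ohn, Rate-optimal neural boundary detection from unlabeled noisy images, arXiv:2606.00715, 2026.

[7] A. Korostelev, O. Lepski, On a multi-channel change-point problem, Mathematical Methods of Statistics, Vol. 17, 187–197, 2008.

[8] A. P. Korostelev, A. B. Tsybakov, Minimax Theory of Image Reconstruction, Springer, 1993.

[9] E. Mammen, A. B. Tsybakov, Asymptotical minimax recovery of sets with smooth boundaries, The Annals of Statistics, Vol. 23, No. 2, 502–524, 1995.

[10] Y. Wu, H. H. Zhou, Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations, arXiv:1908.10935, 2019.

[11] Y. Zhang, N. Weinberger, Mean estimation in high-dimensional binary Markov Gaussian mixture models, arXiv:2206.02455, 2022.
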